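# Critical correlations in dense neural networks under conditional mean-field methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Gaussian mean-field method of Poc-López and Aguilera estimates correlations in a kinetic Ising model by conditioning on one neuron at a time. We extend it to condition on $k$ neurons, and ask how large $k$ must be to reproduce critical fluctuations. We answer this for zero-field networks of $N$ neurons with possibly asymmetric couplings of size $O(1/N)$, equal row and column sums, and a spectral gap condition, at the critical point or on the disordered side of the critical window. For $k=o(N)$, the predicted covariance, averaged over pairs and long times, is asymptotically exact if and only if $k/\sqrt N\to\infty$. At the critical point with $k\ll\sqrt N$, the prediction has order $(Nk)^{-1/3}$ instead of $N^{-1/2}$. In the crossover $k\asymp\sqrt N$, it is given by the Moreau envelope of the Landau potential.

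## 1 Introduction

Collective fluctuations in a neural network are largest near a phase transition, where mean-field approximations are least reliable. For the kinetic Ising model, the Gaussian approximation of the effective fields [1] has therefore been refined to retain correlations [2,3]. In [4], Poc-López and Aguilera proposed applying it conditionally on the state of one neuron. In simulations with 512 neurons, this improved the estimated correlations near a ferromagnetic transition.

This raises a question: *on how many neurons must the method condition to get critical correlations right in a large network?*

The closest results concern equilibrium. Conditioning on a few spins gives optimal mean-field bounds on the free energy [5], but those bounds do not resolve covariances of order $N^{-1/2}$. In the critical Curie–Weiss measure, $\sqrt N$ is the sample size at which spins begin to reveal the magnetization [6] and stop looking independent [7,8]. These are statements about exact marginals. A mean-field recursion instead reuses its own approximate marginals at every step, and at criticality its errors have no linear damping.

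In this work, we extend the method to $k$ conditioning neurons and solve its long-time behaviour for the dense, zero-field networks of Section 2. On these networks, one neuron gives the wrong finite-size exponent at criticality. Taking $k$ of order $\sqrt N$ repairs the exponent but still overestimates the constant. Theorem 1 gives the leading constant in every regime with $k=o(N)$.

The proof combines an entropy inequality for the recursion with Minty's monotonicity argument [9]. Entropy has been used to control other hierarchies of marginals and conditional equations in [10,11].

## 2 Kinetic Ising model

The neurons $s_{i,t}\in\{\pm1\}$, $i=1,\dots,N$, are updated independently and in parallel:
$$P(s_{i,t+1}\mid\mathbf s_t)=\frac{1+s_{i,t+1}\tanh h_i}{2},\qquad h_i=\sum_jJ_{ij}s_{j,t}.$$
Throughout, we assume the following, with $\theta,K,\rho$ independent of $N$.

- **(A1)** $\mathbf J=\beta\mathbf W$, where $\beta=1-\delta$, $\delta=\theta/\sqrt N$ and $\theta\ge0$.
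- **(A2)** Every row and column of $\mathbf W$ sums to one, and $|W_{ij}|\le K/N$.
- **(A3)** The matrix $G_{ij}=W_{ij}-1/N$ has operator norm at most $\rho$. Either $\rho<1$ and all $W_{ij}\ge0$, or $\rho<1/\sqrt2$.

Examples include the Curie–Weiss network and Paley tournaments, in which no connection is reciprocated. The second alternative in (A3) allows inhibitory couplings.

The stationary law is unique and has zero magnetizations. Let $\bar C$ be its covariance $C_{ij}$ averaged over $i\ne j$. Define
$$F(x)=\theta x^2+\frac{x^4}{6},\qquad m_2(F)=\frac{\int x^2e^{-F(x)}dx}{\int e^{-F(x)}dx}.$$
We write $\operatorname{av}$ and $\operatorname{var}$ for the mean and variance over all sites, and $\lesssim$ for inequality up to a constant independent of $N$.

We will use the following elementary fact. If $f$ is smooth and $\mathbb E\varphi'(Y)=\mathbb E[f'(Y)\varphi(Y)]$ for all $\varphi\in C_c^\infty$, then $Y$ has density proportional to $e^{-f}$. Indeed, $e^f$ times its law has zero distributional derivative.

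The true covariance follows from a standard Curie–Weiss argument [12,13].

**Proposition 1.** *Under (A1)–(A3), $\sqrt N\,\bar C\to m_2(F)$.*

*Proof.* Work in the stationary state, with primes denoting the next time. Put $M=\operatorname{av}s_i$ and $q=\operatorname{av}(\mathbf{Gs})_i^2$. Since $\mathbf h=\beta M\mathbf1+\beta\mathbf{Gs}$ and $\mathbf{G1}=0$,
$$\mathbb E[q'\mid\mathbf s]\le\rho^2q+O(1/N).$$
Hence $\mathbb Eq\lesssim1/N$. Also,
$$\mathbb E[M'\mid\mathbf s]=\tanh\beta M+O(q),\qquad N\operatorname{Var}(M'\mid\mathbf s)=1-O(M^2+q).$$
Stationarity of $\mathbb EM^2$ now gives $\mathbb EM^4\lesssim1/N$.

Let $x=N^{1/4}M$ and $\hat x=\mathbb E[x'\mid\mathbf s]$. Then $\sqrt N(\hat x-x)+F'(x)/2\to0$ in $L^1$, and $\mathbb E|x'-\hat x|^3\lesssim N^{-3/4}$. Let $f$ be a primitive of $\varphi\in C_c^\infty$. Expand $f(x')-f(\hat x)$ to second order and apply the mean value theorem to $f(\hat x)-f(x)$. Since $F'(x)$ is uniformly integrable,
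$$0=2\sqrt N\,\mathbb E[f(x')-f(x)]=\mathbb E[\varphi'(x)-F'(x)\varphi(x)]+o(1).$$
Every limit law of $x$ is thus proportional to $e^{-F}$, and $x^2$ is uniformly integrable. Finally, $\bar C=(N\mathbb EM^2-1)/(N-1)$. ∎

## 3 Conditional Gaussian mean-field method

Given mean activations $\mathbf u\in[-1,1]^N$, the Gaussian method [1] predicts the next activation of neuron $i$ as
$$\mathcal M_i(\mathbf u)=\int D_z\tanh\big(g_i+z\sqrt{\Delta_i}\big),\qquad g_i=\sum_jJ_{ij}u_j,\quad\Delta_i=\sum_jJ_{ij}^2(1-u_j^2),$$
where $D_z$ is the standard Gaussian measure.

In [4], this rule is applied to means conditioned first on an old spin and then on a new one. At zero magnetization, the delayed and equal-time correlations then evolve by
$$D_{il,t+1}=\mathcal M_i\big((C_{jl,t})_j\big),\qquad C_{il,t+1}=\mathcal M_i\big((D_{lj,t+1})_j\big).\tag1$$
The second formula is used for $i\ne l$, and $C_{ii,t}=1$. It need not be symmetric in $i,l$, so we average it with its transpose.

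The average of $\tanh(g+x)$ and $\tanh(g-x)$ equals $\tanh g$ times $(\cosh2g+1)/(\cosh2g+\cosh2x)$. This factor is positive and lies between $1-x^2$ and $1$. Therefore
$$|\mathcal M_i|\le|\tanh g_i|,\qquad|\mathcal M_i-\tanh g_i|\le|g_i|\Delta_i\lesssim|g_i|/N.\tag2$$

## 4 Conditioning on several neurons

### 4.1 Update equations

The state of the level-$k$ method is a strictly positive probability table for each set of $k+1$ neurons. The tables need not agree on overlaps. A *sweep* advances time by replacing old spins with new ones in stages $a=0,\dots,k$.

Write $Q_{A,B}$ for a table of new spins on $A$ and old spins on $B$. The input is $(Q_{\emptyset,B})_{|B|=k+1}$. At stage $a$, take $|A|=a$, $|B|=b:=k-a$, and a configuration $\omega$ of these $k$ spins. Let $\operatorname{av}^\circ$ denote the average over $j\notin B$, and set
$$\bar Q_{A,B}(\omega)=\operatorname{av}^\circ Q_{A,B\cup j}(\omega),\qquad u_j=\begin{cases}s_{j,t},&j\in B,\\ \mathbb E_{Q_{A,B\cup j}}[s_{j,t}\mid\omega],&j\notin B.\end{cases}$$
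For $|A'|=a+1$, the next table is
$$Q_{A',B}=\frac1{a+1}\sum_{i\in A'}\bar Q_{A'\setminus i,B}(\omega)\,\frac{1+s_{i,t+1}\mathcal M_i(\mathbf u(\omega))}{2},\tag3$$
where $\omega$ omits the new spin $i$. The tables $Q_{A,\emptyset}$ are the input of the next sweep. For $k=1$ and tables invariant under a global spin flip, this is exactly the symmetrized recursion (1).

Let $c_t$ be the expectation of $s_is_j$ averaged over all tables at time $t$ and all pairs within them. This is the method's estimate of $\bar C$. We study
$$\hat C=\frac1T\sum_{t=0}^{T-1}c_t.$$
From now on, the initial tables are arbitrary and
$$1\le k=o(N),\qquad k/\sqrt N\to\kappa\in[0,\infty],\qquad T\ge N^2.\tag4$$

### 4.2 Sampling representation

Choose two independent uniform lists of distinct sites, $(j_0,\dots,j_k)$ and $(i_0,\dots,i_k)$. Draw old spins $\tau_0,\dots,\tau_k$ on the first list from its input table.

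At stage $a$, the *context* consists of the unordered set $\{(i_l,\sigma_l):l<a\}$ and the list $(j_l,\tau_l)_{l>a}$. It determines $A,B,\omega$. Draw the new spin $\sigma_a$ with mean $\mathcal M_{i_a}(\mathbf u(\omega))$.

By induction from (3), the probability of the context together with $(j_a,\tau_a)$ is a constant times the corresponding entry of $Q_{A,B\cup j_a}$. In particular, this law is invariant under permutations of $(j_l,\tau_l)_{l\ge a}$.

Given the context, the discarded spin $\tau_a$ and its replacement $\sigma_a$ have respective means
$$U=\operatorname{av}^\circ p_ju_j,\qquad U'=\frac1{N-a}\sum_{i\notin A}\mathcal M_i(\mathbf u),\qquad\text{where }p_j=\frac{Q_{A,B\cup j}(\omega)}{\bar Q_{A,B}(\omega)}.$$
Let $S$ be the sum of the $k$ context spins and $S_B$ the sum of the old ones. Put $Z=S_B-bU$.

We use $\mathbb E$ at a fixed sweep and stage. The brackets $\langle\cdot\rangle$ also average uniformly over $t<T$ and $a$. Exchangeability gives $\mathbb E[US_B]=bc_t$ and $\mathbb ES_B^2=b+b(b-1)c_t$, so
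$$\mathbb E[UZ]=b(c_t-\mathbb EU^2),\qquad\mathbb EZ^2=b(1-c_t)-b\,\mathbb E[UZ].\tag5$$

The variables $U$ and $S$ will have the following scales $\lambda$ and $L$.

| Case | $\lambda$ | $L$ | $\mu(x)$ |
|---|---|---|---|
| $\kappa=\theta=0$ | $(\sqrt k/N)^{1/3}$ | $\sqrt k$ | $x^3/3$ |
| $\kappa<\infty$, $(\kappa,\theta)\ne(0,0)$ | $\sqrt{k/N}$ | $\sqrt k$ | $\theta x+\kappa x^3/3$ |
| $\kappa=\infty$ | $N^{-1/4}$ | $k\lambda$ | $\theta x+x^3/3$ |

With $d=k/(NL)$, the last column is $\mu(x)=\lim(\delta\lambda x+\lambda^3x^3/3)/d$. Direct substitution gives, in every case,
$$\begin{gathered}\lambda\lesssim N^{-1/4},\qquad d\ge1/N,\qquad k\lambda\lesssim L,\qquad k/N^2=o(\lambda d),\\ \delta\sqrt k/N=o(d),\qquad k(d+\sqrt k/N)=o(\lambda L).\end{gathered}\tag6$$
When $\kappa<\infty$, also $k\lambda/L\to\kappa$.

### 4.3 Conditional fields

Let
$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad\psi=1-e^{-I},\qquad\Lambda=I\circ\tanh.$$
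The power series of $I$ gives $x^2/2+x^4/12\le I(x)\le x^2\log2$. We have $\Lambda'(g)=g\operatorname{sech}^2g$, and $\Lambda''$ is bounded, with $\Lambda''\le\operatorname{sech}^2$. Write $\mathcal J_f(\mathbf x)=\operatorname{av}f(x_j)-f(\operatorname{av}x_j)$.

**Lemma 1.** *There is a constant $\gamma>0$ such that, for $\mathbf x\in[-1,1]^N$,*
$$\mathcal J_\psi(\mathbf x)\ge\mathcal J_\Lambda(\beta\mathbf{Wx})+\gamma\operatorname{var}\mathbf x.$$

*Proof.* At $x=\tanh h$, we have $\psi''=e^{-I}(\cosh^2h-h^2)\ge e^{-I}\ge1/2$. Thus $\mathcal J_\psi(\mathbf x)\ge\frac14\operatorname{var}\mathbf x$, while $\mathcal J_\Lambda(\beta\mathbf{Wx})\le\frac{\rho^2}2\operatorname{var}\mathbf x$. This settles the case $\rho^2<1/2$.

If $\mathbf W\ge0$, Jensen's inequality for $\psi(x)-x^2/4$ gives
$$\mathcal J_\psi(\mathbf x)\ge\mathcal J_\psi(\mathbf{Wx})+\tfrac{1-\rho^2}4\operatorname{var}\mathbf x.$$
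Moreover, $\psi(y)-\Lambda(\beta y)$ is convex on $[-1,1]$, because
$$\beta^2\operatorname{sech}^2(\beta y)\le\operatorname{sech}^2y\le e^{-5y^2/6}\le e^{-I(y)}.$$
Here we used that $y/\cosh y$ increases on $[0,1]$ and that $\log\cosh y\ge y^2/2-y^4/12$. Hence $\mathcal J_\psi(\mathbf{Wx})\ge\mathcal J_\Lambda(\beta\mathbf{Wx})$. ∎

Put $u=\operatorname{av}^\circ u_j$ and $p_j^*=e^{-I(u_j)}/\operatorname{av}^\circ e^{-I(u_j)}\in[\frac12,2]$. We measure differences between neurons, and between overlapping tables, by
$$V_1=\operatorname{av}^\circ(u_j-u)^2,\qquad V_2=\operatorname{av}^\circ p_j\log(p_j/p_j^*).$$
Set
$$R=V_1+V_2+u^4,\qquad\mathcal E=\langle R+\delta u^2\rangle+k/N^2.$$

**Lemma 2.** *We have $\operatorname{av}^\circ|p_ju_j-u|\lesssim\sqrt R$ and $|U-u|\lesssim R$.*

*Proof.* We have $\operatorname{av}^\circ(p_j^*-1)^2\lesssim\operatorname{av}^\circ u_j^4\lesssim R$. Pinsker's inequality gives $\operatorname{av}^\circ|p_j-p_j^*|\le\sqrt{2V_2}$. The first bound follows.

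Next, $U-u=\operatorname{av}^\circ(p_j-1)(u_j-u)$. The contribution of $p_j^*-1$ is $O(R)$ by Cauchy–Schwarz. For $f_j=\pm(u_j-u)$, the variational formula for relative entropy bounds the remaining contribution:
$$\operatorname{av}^\circ(p_j-p_j^*)f_j\le V_2+\operatorname{av}^\circ p_j^*(e^{f_j}-1-f_j)\lesssim V_2+V_1.\qquad∎$$

Let $\tilde{\mathbf u}$ be $\mathbf u$ with its entries on $B$ replaced by $u$. Define $\mathbf e$ by $\mathbf g=\beta\mathbf W\tilde{\mathbf u}+\mathbf e$. The site averages are $\bar e=\beta(S_B-bu)/N$ and $\bar g=\beta u+\bar e$. Put
$$\xi_i=g_i-\bar g,\qquad\eta=\frac1{N-a}\sum_{i\in A}\xi_i.$$

**Lemma 3.** *We have $\langle\operatorname{var}\mathbf e\rangle\lesssim k/N^2+(k/N)^2\mathcal E$, and*
$$\langle\operatorname{av}\xi_i^2\rangle\lesssim\mathcal E,\qquad\Big\langle\sum_{i\in A}\xi_i^2\Big\rangle\lesssim k\mathcal E,\qquad\langle\eta^2\rangle\lesssim\frac{k\log N}{N^2}\mathcal E.$$

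*Proof.* Fix the sweep, the stage and $A$, and let $\|\cdot\|$ be the conditional $L^2$ norm. Take weights $\phi_j$ depending only on $A$, with $\sum_j\phi_j=0$ and $|\phi_j|\le1$. Since $B$ is uniform and independent of $A$, we have $\|\sum_{j\in B}\phi_j\|\le\sqrt b$.

For $\Sigma=\sum_{j\in B}\phi_ju_j$ and $b\ge1$, exchangeability of the old spins gives
$$\|\Sigma\|^2\le b+(b-1)\,\mathbb E[\Sigma\,\phi_{j_a}\tau_a\mid A]\le b+b\,\|\Sigma\|\,\|\operatorname{av}^\circ\phi_jp_ju_j\|.$$
By Lemma 2, the last average is $u\operatorname{av}^\circ\phi_j+O(\sqrt R)$. Consequently,
$$\Big\|\sum_{j\in B}\phi_j(u_j-u)\Big\|\lesssim\sqrt k+k\|\sqrt R\|,\qquad\Big\|\sum_j\phi_j(u_j-u)\Big\|\lesssim\sqrt k+N\|\sqrt R\|.$$
Taking $\phi_j$ proportional to $G_{ij}$ proves the first three bounds.

For $\eta$, take $\phi_j$ proportional to $\sum_{i\in A}G_{ij}$. The columns of $\mathbf G$ sum to zero. By Hoeffding's inequality for sampling without replacement [14], each such sum exceeds $y$ in absolute value with probability at most $2\exp(-N^2y^2/(2k(K+1)^2))$. All of them are therefore $O(\sqrt{k\log N}/N)$ outside an event of probability $N^{-4}$. Since $\eta$ is bounded and $\mathcal E\ge N^{-2}$, the last bound follows. ∎

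### 4.4 Entropy balance

Define $\Gamma(u)=I(u)-\Lambda(\beta u)$. Then $\Gamma(u)\ge\delta u^2/2+u^4/12$. Taylor expansion shows that $\Gamma(\lambda x)/(\lambda d)\to x\mu(x)$ locally uniformly.

**Lemma 4.** *We have $\mathcal E\lesssim\lambda d$, $\langle U^4+\delta U^2\rangle\lesssim\lambda d$, $\langle Z^2\rangle\lesssim k$, and*
$$\langle\Gamma(u)\rangle\le\langle UZ\rangle/N+o(\lambda d).\tag7$$

*Proof.* Let $\mathcal H_a$ be the average relative entropy, with respect to the uniform law, of the tables entering stage $a$. Let $\bar{\mathcal H}_a$ be the same average for $\bar Q$. The chain rule gives
$$\mathcal H_a-\bar{\mathcal H}_a=\mathbb E\operatorname{av}^\circ\big[p_j\log p_j+p_jI(u_j)\big]=\mathbb E\big[V_2-\log(1-\operatorname{av}^\circ\psi(u_j))\big].$$
Since $\psi$ is convex and $-\log(1-x)$ has slope at least one on $[0,1)$, this is at least $\mathbb E[V_2+I(u)+\mathcal J_\psi(\tilde{\mathbf u})]$.

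On the other hand, convexity of relative entropy in (3), together with (2), gives
$$\mathcal H_{a+1}-\bar{\mathcal H}_a\le\mathbb E\frac1{N-a}\sum_{i\notin A}\Lambda(g_i).$$
All these entropies lie in $[0,(k+1)\log2]$. Summing over stages and sweeps yields
$$\Big\langle V_2+I(u)+\mathcal J_\psi(\tilde{\mathbf u})-\frac1{N-a}\sum_{i\notin A}\Lambda(g_i)\Big\rangle\le\frac{\log2}T.\tag8$$

Write $|\mathbf e|^2=\operatorname{av}e_i^2$ and $\zeta=\langle|\mathbf e|^2\rangle+k/N^2$. Lemmas 2 and 3 give
$$\zeta\lesssim(\langle Z^2\rangle+k)/N^2+(k/N)^2\mathcal E.\tag9$$
By expansion around $\bar g$, replacing the average over $i\notin A$ in (8) with the full average costs
$$O\Big(|\bar g\eta|+\frac kN\operatorname{av}\xi_i^2+\frac1N\sum_{i\in A}\xi_i^2\Big).$$
By Lemma 3, this has mean $o(\mathcal E)+O(\sqrt{\mathcal E\zeta})$. Here we used $\langle u^2\rangle^{1/2}\le\mathcal E^{1/4}$ and $\sqrt{k\log N}/N=o(\mathcal E^{1/4})$, which follows from $\mathcal E\ge k/N^2$.

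Expansion around $\beta\mathbf W\tilde{\mathbf u}$ gives
$$\operatorname{av}\Lambda(g_i)=\Lambda(\beta u)+\mathcal J_\Lambda(\beta\mathbf W\tilde{\mathbf u})+\Lambda'(\beta u)\bar e+O\big(\sqrt{V_1}|\mathbf e|+|\mathbf e|^2\big).$$
By Lemma 2,
$$\Lambda'(\beta u)\bar e=UZ/N+O\big(kR/N+(\delta|u|+|u|^3)|\mathbf e|\big).$$
Insert these estimates in (8). Lemma 1 and $\operatorname{var}\tilde{\mathbf u}\ge V_1/2$ give
$$\big\langle\Gamma(u)+V_2+\tfrac\gamma2V_1\big\rangle\le\langle UZ\rangle/N+o(\mathcal E)+O\big(\sqrt{\mathcal E\zeta}+\zeta\big).\tag{10}$$
Using (9) and absorbing small multiples of $\mathcal E$, we obtain, for a constant $\gamma'>0$,
$$\gamma'\mathcal E\le\langle UZ\rangle/N+O\big((\langle Z^2\rangle+k)/N^2\big).\tag{11}$$

Equation (5) implies $\langle UZ\rangle\le2-\langle Z^2\rangle/k$. Since $k=o(N)$, it follows that $\langle Z^2\rangle\lesssim k$ and $\mathcal E\lesssim1/N$. This is the required bound on $\mathcal E$ when $\kappa>0$.

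In all cases, Lemma 2 gives $\langle U^4+\delta U^2\rangle\lesssim\mathcal E$. When $\kappa=0$, (11) gives
$$\mathcal E\lesssim d\langle U^2\rangle^{1/2}+k/N^2.$$
Use $\langle U^2\rangle\lesssim\sqrt{\mathcal E}$ if $\theta=0$, and $\langle U^2\rangle\lesssim\mathcal E/\delta$ otherwise. Both give $\mathcal E\lesssim\lambda d$.

Finally, (6) and (9) give $\zeta=o(\lambda d)$, so (10) implies (7). ∎

### 4.5 Mean drift

Put $X=U/\lambda$ and $Y=S/L$. By Lemma 4, $X$ is bounded in $L^2$ under $\langle\cdot\rangle$. It is also bounded in $L^4$, except possibly in the *linear case* $\kappa=0<\theta$. In all cases, $\mu(X)$ is uniformly integrable.

**Lemma 5.** *We have $\langle|U'-U-Z/N+d\,\mu(X)|\rangle=o(d)$.*

*Proof.* By (2) and expansion around $\bar g$,
$$U'=\tanh\bar g+O\big(|\eta|+\operatorname{av}\xi_i^2+\operatorname{av}|g_i|/N\big).$$
By Lemmas 3 and 4, the error has mean $O(\lambda d\sqrt{\log N})+o(1/N)=o(d)$.

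Lemma 2 gives $\bar g=\beta(U+Z/N)+O(R)$, so
$$\tanh\bar g=U+\frac ZN-\delta U-\frac{U^3}3+O\Big(R+U^4+\delta U^2+\frac{Z^2}{N^2}+\frac{\delta|Z|}N\Big).$$
This error also has mean $o(d)$, by Lemma 4 and (6).

Lastly, $(\delta U+U^3/3)/d-\mu(X)\to0$ in $L^1$. In the linear case, this uses
$$\langle|U|^3\rangle\le\langle U^2\rangle^{1/2}\langle U^4\rangle^{1/2}\lesssim\lambda\sqrt{\lambda d}=o(d).\qquad∎$$

## 5 Results

### 5.1 Long-time correlations

For $0<\kappa<\infty$, the Moreau envelope of $F$ is
$$F_\kappa(y)=\min_x\Big\{F(x)+\frac\kappa2(y-x)^2\Big\}.$$
Let $\alpha_k=\mathbb E|(\epsilon_1+\dots+\epsilon_k)/\sqrt k|^{4/3}$, where the $\epsilon_l$ are independent fair signs. Thus $\alpha_1=1$ and $\alpha_k\to\int D_z|z|^{4/3}\approx0.831$.

**Theorem 1.** *Assume (A1)–(A3) and (4). For any strictly positive initial tables,*
$$\hat C\sim\begin{cases}(3/2)^{1/3}\,\alpha_k\,(Nk)^{-1/3},&\kappa=0,\ \theta=0,\\[2pt](2\theta)^{-1}N^{-1/2},&\kappa=0,\ \theta>0,\\[2pt]\big(m_2(F_\kappa)-1/\kappa\big)N^{-1/2},&0<\kappa<\infty,\\[2pt]m_2(F)\,N^{-1/2},&\kappa=\infty.\end{cases}$$
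*In particular, these asymptotics hold at every positive fixed point of the method.*

*Proof.* It suffices to consider subsequences along which $k$ is constant or tends to infinity. Put $r=b/k$, whose mean is $1/2$, and $\chi=k\hat C/(\lambda L)$. Test functions $\varphi$ belong to $C_c^\infty$.

**Step 1: comparison of stages.** Let $\Omega_t$ be the sum of $\mathbb E|U'-U|$ over the stages of sweep $t$. By Lemmas 4 and 5 and (6), its time average is $o(\lambda L)$.

If $\Phi$ is $\ell$-Lipschitz in its first argument, then
$$\Big|\mathbb E\Phi\Big(\sum_{l<a}\sigma_l,\tau_a,\dots,\tau_k\Big)-\mathbb E\Phi\Big(\sum_{l<a}\tau_l,\tau_a,\dots,\tau_k\Big)\Big|\le\ell\,\Omega_t.\tag{12}$$
To see this, replace $\tau_0,\dots,\tau_{a-1}$ in order. At replacement $l$, the difference is $\sigma_l-\tau_l$ times a function of that stage's context bounded by $\ell$.

Apply (12) to $S\tau_a$ and $S^2$. Exchangeability of the input spins gives
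$$\mathbb E[XY]=\frac{kc_t+O(\Omega_t)}{\lambda L},\qquad\mathbb EY^2=\frac{k+k(k-1)c_t+O(k\Omega_t)}{L^2}.\tag{13}$$
Thus
$$\langle XY\rangle=\chi+o(1),\qquad\langle Y^2\rangle=\frac k{L^2}+\frac{(k-1)\lambda}L\chi+o(1).\tag{14}$$
Since $\langle X^2\rangle\lesssim1$, Cauchy–Schwarz shows that $\langle Y^2\rangle$ and $\chi$ are bounded. Pass to a subsequence along which the law of $(X,Y,r)$ under $\langle\cdot\rangle$ converges, and write $\mathbf E$ for expectation under the limit.

By (12), $\mathbb E\varphi(Y)$ and $\mathbb E[X\varphi(Y)]$ are independent of the stage up to errors whose time averages vanish. Therefore, in the limit,
$$r\text{ is independent of }Y,\qquad\mathbf E[X\mid Y,r]=\mathbf E[X\mid Y]=:\bar X.\tag{15}$$

**Step 2: balance equations.** Let $f(x)=\varphi(x/L)$, and choose $\tilde f$ with $\tilde f(x+1)-\tilde f(x-1)=2f(x)$. One stage changes the expectation of $\tilde f$, evaluated at the sum of the $k+1$ current spins, by $\mathbb E[f(S)(U'-U)]$. These changes telescope, so
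$$\langle f(S)(U'-U)\rangle=O(1/T)=o(d).$$
Lemma 5 then gives
$$\frac Lk\langle\varphi(Y)Z\rangle\to\mathbf E[\varphi(Y)\mu(X)].\tag{16}$$

We evaluate the left side in two ways. For $b\ge1$, put $S'=S-\tau_{a+1}$. Exchanging $\tau_a$ and $\tau_{a+1}$ gives
$$\mathbb E[f(S)Z]=b\,\mathbb E[f(S)(\tau_{a+1}-\tau_a)]=b\,\mathbb E\Big[(1-U\tau_{a+1})\frac{f(S'+1)-f(S'-1)}2\Big].$$
If $k\to\infty$, then $L\to\infty$. Since $\langle|U|\rangle\to0$, (15) and (16) imply
$$\mathbf E\varphi'(Y)=2\,\mathbf E[\varphi(Y)\mu(X)]\qquad(k\to\infty).\tag{17}$$

Alternatively, let $\Theta_t$ be the stage-zero value of $\mathbb E[f(S)(S-kU)]$. By (12), at every stage,
$$\mathbb E[f(S)Z]=r\Theta_t+O(k\Omega_t/L),\qquad\mathbb E[f(S)(S-kU)]=\Theta_t+O(k\Omega_t/L).$$
If $\kappa<\infty$, then $\lambda L\lesssim1$, so the time average of $\Omega_t$ vanishes. Equation (16) now gives
$$Y=\kappa\bar X+2\,\mathbf E[\mu(X)\mid Y]\qquad(\kappa<\infty).\tag{18}$$

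**Step 3: convergence of the covariance.** We first identify $Y$ when $\kappa=0$. If $k\to\infty$, (17) and (18) show that $Y$ is standard Gaussian.

If $k$ is constant, the time average of $\mathbb E|U|$ at stage zero vanishes. By exchangeability, so does the time-averaged expectation of every nonempty product of input spins. By (12), $Y$ is then distributed as $(\epsilon_1+\dots+\epsilon_k)/\sqrt k$.

In both cases, (14) gives $\langle Y^2\rangle\to1=\mathbf EY^2$, so $Y^2$ is uniformly integrable. When $\kappa>0$, $X$ is bounded in $L^4$. Thus $XY$ is always uniformly integrable, and
$$\chi\to\mathbf E[XY].\tag{19}$$

**Step 4: finite $\kappa$.** The balance equations only determine averages given $Y$. We use entropy to show that $X$ is a function of $Y$. By (5),
$$\frac{\langle UZ\rangle}{\lambda L}=\frac\chi2-\frac{k\lambda}L\langle rX^2\rangle.\tag{20}$$
Here $Nd=L$, and $u/\lambda-X\to0$ in $L^1$ by Lemmas 2 and 4. Divide (7) by $\lambda d$ and apply Fatou's lemma:
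$$\mathbf E[X\mu(X)]+\kappa\,\mathbf E[rX^2]\le\tfrac12\mathbf E[XY].$$
By (15) and Jensen's inequality, $\mathbf E[rX^2]\ge\frac12\mathbf E\bar X^2$. Using (18),
$$2\,\mathbf E[X\mu(X)]\le\mathbf E[\bar X(Y-\kappa\bar X)]=2\,\mathbf E[\bar X\mu(X)].$$
Hence
$$\mathbf E\big[(X-\bar X)(\mu(X)-\mu(\bar X))\big]\le0.$$
All terms are integrable by the moment bounds of Section 4.5. Since $\mu$ is strictly increasing, $X=\bar X$ almost surely. Therefore
$$Y=\kappa X+2\mu(X).\tag{21}$$

If $\kappa=\theta=0$, this gives $X=(3Y/2)^{1/3}$. If $\kappa=0<\theta$, it gives $X=Y/(2\theta)$. Step 3 and $\hat C=\chi\lambda/\sqrt k$ prove the first two cases.

If $0<\kappa<\infty$, put $x=\sqrt\kappa X$ and $y=Y/\sqrt\kappa$. Equation (21) becomes $y=x+F'(x)/\kappa$. Thus $x$ is the minimizer defining $F_\kappa(y)$, and $F_\kappa'(y)=F'(x)$. By (17), $y$ has density proportional to $e^{-F_\kappa}$. Integration by parts gives
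$$\sqrt N\hat C=\chi\to\mathbf E[xy]=\mathbf Ey^2-\kappa^{-1}\mathbf E[yF_\kappa'(y)]=m_2(F_\kappa)-1/\kappa.$$

**Step 5: infinite $\kappa$.** Identity (20) still holds, and its left side is $O(\sqrt k/L)=o(1)$. Together with (13), this shows that each of $\langle rX^2\rangle$, $\langle rXY\rangle$ and $\langle rY^2\rangle$ equals $\chi/2+o(1)$. Hence $\langle r(X-Y)^2\rangle\to0$.

The limiting $r$ is uniform on $[0,1]$, so $X=Y$ almost surely. Since $2\mu=F'$, (17) identifies their density as proportional to $e^{-F}$. Equation (19) completes the proof. ∎

### 5.2 Number of conditioning neurons

**Theorem 2.** *Under the hypotheses of Theorem 1, $\hat C/\bar C\to1$ if and only if $\kappa=\infty$. For every finite $\kappa$, the ratio has a limit in $(1,\infty]$.*

*Proof.* The cases $\kappa=\infty$ and $\kappa=\theta=0$ follow directly from Proposition 1 and Theorem 1. If $\kappa=0<\theta$, integration by parts under $e^{-F}$ gives $1=\mathbb E[xF'(x)]>2\theta\,m_2(F)$, as required.

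Let $0<\kappa<\infty$. Convolve the density proportional to $e^{-F}$ with a centred Gaussian of variance $1/\kappa$. The result has second moment $m_2(F)+1/\kappa$. Expanding the convolution integral around the minimizer $x=x(y)$ shows that its density is proportional to $e^{-F_\kappa(y)}n(x(y))$, where
$$n(x)=\int e^{-\Psi(x,z)}dz,\qquad\Psi=\Big(\theta+\frac\kappa2+x^2\Big)z^2+\frac23xz^3+\frac{z^4}6.$$
We have $\partial_x\Psi=\partial_z\Psi-(2\theta+\kappa+2x^2)z$. Thus, for $x>0$,
$$n'(x)=(2\theta+\kappa+2x^2)\int z\,e^{-\Psi(x,z)}dz<0,$$
because $\Psi(x,z)>\Psi(x,-z)$ for $z>0$.

The function $n$ is even, and $x(y)$ is odd and strictly increasing. Hence $n(x(y))$ strictly decreases with $|y|$. Reweighting by such a function strictly lowers the second moment, so $m_2(F)+1/\kappa<m_2(F_\kappa)$. ∎

For the one-neuron method (1) at the critical point, we obtain
$$\hat C\sim1.144\ldots\,N^{-1/3},\qquad\bar C\sim0.827\ldots\,N^{-1/2}.$$
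The overestimate grows like $N^{1/6}$, with the same constant for all networks satisfying (A2) and (A3).

### 5.3 Inference

Suppose that $\mathbf W$ is known, the data come from the exactly critical network, and the temperature is fitted by matching the mean covariance. If $k=o(\sqrt N)$, Theorem 1 shows that exactly one fixed $\theta\ge0$ gives an asymptotic match:
$$\hat\theta=\frac1{2\,m_2(x^4/6)}\approx0.604.$$
The method thus reproduces the critical covariance at $\beta\approx1-0.604/\sqrt N$. This shift vanishes as $N$ grows, but it is of the same order as the width of the critical window.

## 6 Discussion

For the networks considered here, conditioning recovers the mean critical covariance precisely when $k\gg\sqrt N$. The crossover shows what is lost at smaller $k$. Sampling $\kappa\sqrt N$ neurons from the true state adds Gaussian noise to the rescaled magnetization, as in equilibrium [7], so the sampled law is an integral over all values of that magnetization. The method replaces this integral by its largest integrand, $e^{-F_\kappa}$. The omitted factor decreases away from the origin, and so the method overestimates the fluctuations.

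The threshold concerns this hierarchy, which stores $\binom N{k+1}$ tables. It is not a lower bound for other algorithms, such as ones that track the magnetization directly.

Our results concern averages over pairs and time, at zero field and $\beta\le1$. They do not cover the Sherrington–Kirkpatrick benchmark of [4], which has random fields and couplings of order $N^{-1/2}$, and they do not contradict the improvements reported there. On the ordered side of the critical window, $\mu$ is no longer monotone, and Step 4 would need a different argument.
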